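# Adaptive Topology Inference over Simplicial Complexes Has No Spurious Minima Exactly up to Filter Order Four

Claude

*Autonomous unpublished manuscript*

**Abstract**—Topological least-mean-squares (LMS) methods learn the filled triangles of a simplicial complex, together with a convolutional filter, by descending a non-convex mean-square cost. This paper determines the filter orders for which the descent can be trapped, under white inputs and uniform edge sampling. For order at most four, we show that on every complex each local minimum with a nonzero topology estimate is global. For every filter of order five or more, we construct an unweighted complex on which this fails. The threshold comes from a trace inequality for the $m$-th powers of positive semi-definite matrices, which holds if and only if $m\le4$. This also determines the exponents $1/m$ for which matrix power means have Audenaert's in-betweenness property.

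**Index Terms**—Adaptive learning, topological signal processing, topology inference, non-convex optimization, trace inequalities.

## I. INTRODUCTION

Filters for edge flows are built from the Hodge Laplacians of a simplicial complex [2], [3]. In many networks the graph is known, while the set of filled triangles is not. Marinucci, Battiloro and Di Lorenzo [1] learn the triangles and the filter jointly. They relax the triangle indicators to $[0,1]$ and alternate gradient steps on the mean-square error. Their experiments, with filters of order two, recover the complex exactly, although the cost is non-convex. We ask whether this reflects a general property of the cost, and whether the property survives for longer filters.

Related joint problems have been studied on graphs. Mei and Moura [4] fit time-lagged graph filters in several stages. The alternating method of [5] guarantees a non-increasing cost, and that of [6] converges to a stationary point. Recent methods learn or track simplicial complexes under other signal models [7], [8]. We know of no earlier result that decides whether the local minima of such a joint cost are global.

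The closest mathematical work concerns the power means $(sP^r+(1-s)Q^r)^{1/r}$. Audenaert [9] proved that their Frobenius distance from $P$ is monotone in $s$ for $1\le r\le2$. Dinh, Dumitru and Franco [10] obtained this *in-betweenness* property for $r=1/2$ and $r=1/4$, and it was conjectured for all small positive $r$ in [11, Conj. 9]. Our question leads to the exponents $r=1/m$.

**Contributions.** We give a sharp answer in terms of the filter order.

- We show that in-betweenness holds for $r=1/m$ exactly when $m\le4$. To our knowledge, the case $m=3$ and the failure for $m\ge5$ are new, and the latter refutes the conjecture of [11]. We give independent proofs of the known cases.
- For order at most four, we prove that the cost has no spurious minima on any complex. We deduce exact recovery for an exact-gradient variant of the recursion of [1].
- For every filter of order at least five, we construct a complex with a spurious minimum.

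**Outline.** Section II introduces the cost. Section III states the trace inequality. Sections IV and V treat orders up to four and above four, respectively. Section VI concludes. The proofs are in the Supplementary Material.

**Notation.** $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\langle X,Y\rangle=\mathrm{Tr}(X^TY)$. For matrices, $\|\cdot\|_q$ is the Schatten norm, so $\|\cdot\|_\infty$ is the operator norm. The entrywise product is $\circ$, and $x_+=\max(x,0)$. PSD means real symmetric positive semi-definite.

## II. BACKGROUND

### A. Signal Model

**Laplacians.** Consider a graph with $E$ edges and $T$ three-cliques, and let $b_j\in\mathbb R^E$ be the oriented boundary of clique $j$. Set

$$L(t)=\sum_{j=1}^T t_jb_jb_j^T .$$

The true complex is given by a nonzero $t^o\in\{0,1\}^T$, and its upper Laplacian is $L_o=L(t^o)$. The lower Laplacian $L_d$ is known and satisfies $L_dL(t)=0$. Two edges lie in at most one common triangle, so each $t_j$ is, up to sign, an entry of $L(t)$. In particular, $L$ is injective.

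**Observations.** Following [1], let

$$X(t,n)h=\sum_{m=0}^M h_{m,u}L(t)^mx(n-m)+\sum_{m=1}^M h_{m,d}L_d^mx(n-m).$$

We observe $y(n)=D(n)[X(t^o,n)h^o+v(n)]$. Here $D(n)$ is a diagonal binary sampling matrix, and $v(n)$ is zero-mean noise with covariance $C_v$. The processes $x$, $D$ and $v$ are independent. The cost of [1, Sec. IV] is

$$J(h,t)=\mathbb E\|y(n)-D(n)X(t,n)h\|^2,\qquad t\in[0,1]^T. \tag{1}$$

*Assumption 1 (White input):* $\mathbb E\{x(n)x(n-m)^T\}$ equals $\sigma_x^2I$ for $m=0$, with $\sigma_x>0$, and vanishes otherwise.

*Assumption 2 (Uniform sampling):* $\mathbb E\{D(n)\}=pI$, with $p>0$.

### B. The Reduced Cost

Under these assumptions the lags decouple:

$$\frac{J(h,t)-p\,\mathrm{Tr}\,C_v}{p\sigma_x^2}=E(h_{0,u}-h^o_{0,u})^2+\sum_{m=1}^M(h_{m,d}-h_{m,d}^o)^2\|L_d^m\|^2+J_u(h,t), \tag{2}$$

where $J_u(h,t)=\sum_{m=1}^M\|h_{m,u}L(t)^m-h^o_{m,u}L_o^m\|^2$. For $t\ge0$, $t\ne0$, the optimal filter is unique and continuous in $t$. The minimum of (2) over $h$ is

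$$\bar J(t)=\sum_{m=1}^M(h^o_{m,u})^2\|c_m(t)L(t)^m-L_o^m\|^2,\qquad c_m(t)=\frac{\mathrm{Tr}(L(t)^mL_o^m)}{\mathrm{Tr}\,L(t)^{2m}}\ge0. \tag{3}$$

Lags with $h^o_{m,u}=0$ do not enter (3). We therefore assume $h^o_{M,u}\neq0$ and call $M$ the *order*. The function $\bar J$ is invariant under positive scaling of $t$, and it vanishes exactly at the positive multiples of $t^o$.

**Definition 1.** A *spurious minimum* is a local minimizer $(h,t)$ of (1), with $t\ne0$, that is not a global minimizer.

The exclusion of $t=0$ is necessary at every order, since $t=0$ is locally optimal when all upper coefficients have the wrong sign. We also omit the $\ell_0$ penalties of [1], which make every nonzero binary $t$, paired with its best filter, a local minimizer.

**Remark 1.** For arbitrary sampling probabilities $p_i>0$, weighting the squared error on edge $i$ by $1/p_i$ gives (2) again, up to constants. All our results apply to that weighted cost.

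## III. A TRACE INEQUALITY FOR MATRIX POWERS

Let $\mathcal D_m(A)[Z]=\sum_{k=0}^{m-1}A^kZA^{m-1-k}$ be the differential of $A\mapsto A^m$, and define

$$\Phi_m(A,B)=\langle\mathcal D_m(A)[A-B],\,A^m-B^m\rangle .$$

With $A_s=B+s(A-B)$, the derivative of $\|A_s^m-B^m\|^2$ is $2\Phi_m(A_s,B)/s$. Hence non-negativity of $\Phi_m$ is the in-betweenness property for $r=1/m$.

**Theorem 1.** *Let $m$ be a positive integer. Then $\Phi_m(A,B)\ge0$ for all PSD matrices $A,B$, of every size, if and only if $m\le4$.*

*Proof.* See Appendix A. ∎

The difficulty is that mixed traces $\mathrm{Tr}(A^kBA^{m-1-k}B^m)$ can be negative. Traces of this kind were studied by Ando, Hiai and Okubo [12]. Our use of Hölder's inequality for $m=4$, and of nearly orthogonal matrices for $m\ge5$, is inspired by the treatment of Carlen and Lieb [13].

## IV. FILTERS OF ORDER AT MOST FOUR

### A. Absence of Spurious Minima

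Theorem 1 shows that moving straight toward the true complex never increases the reduced cost.

**Theorem 2.** *Let Assumptions 1-2 hold and $M\le4$. For every complex and every nonzero $t\in[0,1]^T$:*

1. *$\bar J$ is non-increasing along the segment from $t$ to $t^o$.*
2. *If $(h,t)$ is a local minimizer of (1), then it is global, and $t$ is a positive multiple of $t^o$.*
3. *If $h^o_{1,u}\neq0$, $L(t)L_o\neq0$, and $t$ is not a multiple of $t^o$, then $\nabla\bar J(t)^T(t^o-t)<0$.*

*Proof.* See Appendix B. ∎

**Remark 2.** The proof uses only that $L(t)$ is linear, injective and PSD. It therefore covers weighted graph Laplacians and cell complexes under the same time-lagged model, whenever the parametrization is injective.

### B. Convergence Behavior

Let $\mathcal P$ be the projection onto $\mathcal C=\{t\in[0,1]^T:\mathbf 1^Tt\ge1\}$. Consider the two-step recursion of [1], with exact gradients and with $\mathcal P$ in place of hard thresholding:

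$$\begin{aligned}h(n+1)&=h(n)-\mu_1\nabla_hJ(h(n),t(n)),\\ t(n+1)&=\mathcal P\,[\,t(n)-\mu_2\nabla_tJ(h(n+1),t(n))\,].\end{aligned} \tag{4}$$

**Corollary 1.** *Let Assumptions 1-2 hold, $M\le4$ and $h^o_{1,u}\ne0$. Start (4) from $h(0)=0$ and $t(0)=\mathbf 1$. For all sufficiently small $\mu_1,\mu_2>0$, we have $t(n)/\max_jt_j(n)\to t^o$.*

*Proof.* See Appendix B. ∎

## V. FILTERS OF ORDER FIVE AND ABOVE

The failure of the trace inequality obstructs only one descent direction. A local minimum must resist the variation of every triangle weight and every filter coefficient. Such minima nevertheless exist.

**Theorem 3.** *Let Assumptions 1-2 hold and $M\ge5$. For every $h^o$ with $h^o_{M,u}\ne0$, there are a graph and a binary $t^o$ such that (1), with all three-cliques as candidates, has a spurious minimum.*

*Proof.* See Appendix C. ∎

The construction attaches a *book*, that is, many triangles sharing one edge, to a core complex. The book creates a dominant eigenvector $u$ of $L_o$. After rescaling, every estimate of moderate cost must nearly satisfy the linear equations $L(t-t^o)u=0$. We design the small entries of $u$ so that these equations leave only directions in which the counterexample of Theorem 1 is a local minimum.

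**Remark 3.** Theorem 3 concerns descent on (1), and it does not imply computational hardness. When $h^o_{1,u}\ne0$, the first lag alone identifies $t^o$ by linear regression, in the spirit of [4].

## VI. CONCLUSIONS

For white inputs and uniform sampling, the joint cost of topological LMS is free of spurious minima on all complexes exactly when the filter order is at most four. The positive range includes the order used in the topology experiments of [1]. Our counterexamples are very large, and we make no claim about typical complexes at higher orders. Colored inputs, nonuniform sampling without reweighting, gradient noise and hard thresholding are not covered by our analysis.

## REFERENCES

[1] L. Marinucci, C. Battiloro, and P. Di Lorenzo, "Topological adaptive least mean squares algorithms over simplicial complexes," arXiv:2505.23160, 2025.

[2] S. Barbarossa and S. Sardellitti, "Topological signal processing over simplicial complexes," *IEEE Trans. Signal Process.*, vol. 68, pp. 2992–3007, 2020.

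[3] M. Yang, E. Isufi, M. T. Schaub, and G. Leus, "Simplicial convolutional filters," *IEEE Trans. Signal Process.*, vol. 70, pp. 4633–4648, 2022.

[4] J. Mei and J. M. F. Moura, "Signal processing on graphs: Causal modeling of unstructured data," *IEEE Trans. Signal Process.*, vol. 65, pp. 2077–2092, 2017.

[5] A. Natali, M. Coutino, and G. Leus, "Topology-aware joint graph filter and edge weight identification for network processes," arXiv:2007.03266, 2020.

[6] S. Rey, V. M. Tenorio, and A. G. Marques, "Robust graph filter identification and graph denoising from signal observations," arXiv:2210.08488, 2022.

[7] A. Buciulea, E. Isufi, G. Leus, and A. G. Marques, "Learning the topology of a simplicial complex using noisy simplicial signals," arXiv:2609.12866, 2026.

[8] V. Sarathchandran, B. Das, E. Isufi, and G. Leus, "Tracking dynamic simplicial complexes via constrained state-space estimation," arXiv:2609.30930, 2026.

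[9] K. M. R. Audenaert, "In-betweenness, a geometrical monotonicity property for operator means," *Linear Algebra Appl.*, vol. 438, pp. 1769–1778, 2013.

[10] T. H. Dinh, R. Dumitru, and J. A. Franco, "On the monotonicity of weighted power means for matrices," *Linear Algebra Appl.*, vol. 527, pp. 128–140, 2017.

[11] R. Dumitru and J. A. Franco, "On the monotonicity of weighted power means of matrices," arXiv:1701.07023, 2017.

[12] T. Ando, F. Hiai, and K. Okubo, "Trace inequalities for multiple products of two matrices," *Math. Inequal. Appl.*, vol. 3, pp. 307–318, 2000.

[13] E. A. Carlen and E. H. Lieb, "A trace inequality of Ando, Hiai and Okubo and a monotonicity property of the Golden-Thompson inequality," arXiv:2203.06136, 2022.

[14] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[15] P.-C. Liu and H.-C. Cheng, "On Araki-type trace inequalities," *Linear Algebra Appl.*, 2025.

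[16] B. Simon, *Trace Ideals and Their Applications*, 2nd ed., AMS, 2005.

---

# Supplementary Material

## APPENDIX A: PROOF OF THEOREM 1

We use four known results, in which $P,Q$ are PSD.

- **(T1)** Araki–Lieb–Thirring [14, Ch. IX]: $\mathrm{Tr}(P^{1/2}QP^{1/2})^r\le\mathrm{Tr}(P^rQ^r)$ for $r\ge1$.
- **(T2)** Liu–Cheng [15]: $\mathrm{Tr}[f(P)P^sQ^s]\le\mathrm{Tr}[f(P)(P^{1/2}QP^{1/2})^s]$ for $0\le s\le1$ and $f$ positive and increasing.
- **(T3)** Birman–Koplienko–Solomyak, Ando [14, Ch. X]: $\|P^s-Q^s\|_q\le\|\,|P-Q|^s\|_q$ for $0<s\le1$ and $1\le q\le\infty$.
- **(T4)** Complex interpolation [16, Ch. 2]: let $f$ be a bounded analytic matrix function on $0\le\mathrm{Re}\,z\le1$. If $\|f(\mathrm i\tau)\|_\infty\le C_0$ and $\|f(1+\mathrm i\tau)\|_2\le C_1$ for all real $\tau$, then $\|f(s)\|_{2/s}\le C_0^{1-s}C_1^s$ for $0<s<1$.

### A. The Cases $m\le3$

By continuity, assume that $A$ and $B$ are positive definite, and take $A=\mathrm{diag}(a_i)$. For a function $\phi(b)$ on $(0,\infty)$, put

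$$[\![\phi]\!]=\sum_ia_i^{2m}\,[\phi(B/a_i)]_{ii}.$$

This functional is linear and positive, and $[\![b^r]\!]=\mathrm{Tr}(A^{2m-r}B^r)$. Expanding $\Phi_m$ gives

$$\Phi_m=m[\![1-b-b^m]\!]+\sum_{k=0}^{m-1}\mathrm{Tr}(A^kBA^{m-1-k}B^m). \tag{5}$$

Thus $\Phi_1=[\![(1-b)^2]\!]$ and $\Phi_2=2[\![(1-b)(1-b^2)]\!]$ are non-negative.

Let $\nu=(m-1)/2$. The arithmetic-geometric mean (AM-GM) inequality in an eigenbasis of $B$, followed by $\|X\|^2\ge2\langle X,A^m\rangle-\|A^m\|^2$, gives

$$\mathrm{Tr}(A^\nu BA^\nu B^m)\ge\|A^{\nu/2}B^{(m+1)/2}A^{\nu/2}\|^2\ge[\![2b^{(m+1)/2}-1]\!]. \tag{6}$$

For $m=3$, (5) and (6) yield $\Phi_3\ge[\![(1-b)^2(2+b+2b^2)]\!]\ge0$.

### B. The Case $m=4$

Let $\kappa(r)=r(1-\sqrt r)_+^2$, and define $Z_{ji}=\kappa(a_j/a_i)B_{ji}$. Symmetrizing in $i,j$ and using $Z_{ii}=0$, we find

$$R:=\mathrm{Tr}(A^2BAB^4)-\mathrm{Tr}(A^{3/2}BA^{3/2}B^4)=\sum_ia_i^3\,[(B^4-a_i^4I)Z]_{ii}.$$

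By (5) and (6),

$$\tfrac12\Phi_4\ge[\![\psi]\!]+R,\qquad\psi(b)=1-2b+2b^{5/2}-2b^4+b^5. \tag{7}$$

To the $i$-th term of $R$, apply $|x^Tz|\le\frac14x^T\Omega^{-1}x+z^T\Omega z$, where $z$ is column $i$ of $Z$ and $\Omega=64a_i^3I+\frac25B^3$. This gives

$$|R|\le\Big[\!\!\Big[\frac{(b^4-1)^2}{256+\frac85b^3}\Big]\!\!\Big]+64\|ZA^3\|^2+\tfrac25\|B^{3/2}ZA^{3/2}\|^2. \tag{8}$$

Since $\kappa\le1/16$ and $\kappa(1)=0$, the middle term is at most $\frac14[\![(b-1)^2]\!]$. The last term is controlled by the following lemma.

**Lemma 1.** *With $V=[\![(b^{5/2}-1)^2]\!]$, we have $\|B^{3/2}ZA^{3/2}\|^2\le V/2$.*

*Proof.* Put $W=(A^{9/10}B^3A^{9/10})^{1/2}$ and $Y=A^{-9/10}ZA^{3/2}$. By Hölder's inequality,

$$\|B^{3/2}ZA^{3/2}\|=\|WY\|\le\|A^{12/5}Y\|+\|W-A^{12/5}\|_{10/3}\,\|Y\|_5. \tag{9}$$

We bound the three norms on the right.

First, $\max_rr^{3/2}\kappa(r)=(5/7)^5(2/7)^2<0.016$, and $|b-1|\le|b^{5/2}-1|$. Hence $\|A^{12/5}Y\|\le0.016\,V^{1/2}$.

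Second, apply (T1) and (T2) with $P=A^{9/5}$, $Q=B^3$, $r=5/3$, $s=5/6$ and $f(P)=A^4$. They give

$$\|W^{5/3}-A^4\|^2\le[\![b^5-2b^{5/2}+1]\!]=V.$$

Then (T3) with $s=3/5$ gives $\|W-A^{12/5}\|_{10/3}\le V^{3/10}$.

Third, $Y=\mathcal M(BA^{3/5})$, where $\mathcal M$ multiplies entry $(j,i)$ by $k(\log(a_i/a_j))$, with

$$k(x)=e^{-x/10}(1-e^{-x/2})_+^2,\qquad\hat k(\tau)=\frac{1/2}{(0.1+\mathrm i\tau)(0.6+\mathrm i\tau)(1.1+\mathrm i\tau)}.$$

On the Frobenius class, $\mathcal M$ has norm at most $\max k=11^{-1/5}(10/11)^2<0.512$. Fourier inversion gives $\mathcal M(X)=\frac1{2\pi}\int\hat k(\tau)A^{-\mathrm i\tau}XA^{\mathrm i\tau}d\tau$. By Cauchy–Schwarz, its norm with respect to $\|\cdot\|_\infty$ is at most

$$\frac1{2\pi}\int|\hat k|\le\frac12\Big(\frac1{2(0.1)}\cdot\frac1{2(0.6)(1.1)(1.7)}\Big)^{1/2}<\frac34 .$$

Let $f(z)=\mathcal M(B^{5z/2}A^{3z/2})/(2-z)$, so that $\|f(\mathrm i\tau)\|_\infty\le3/8$. Since $\mathcal M$ annihilates diagonal matrices, we may replace $B^{5z/2}$ by $B^{5z/2}-A^{5z/2}$. For $\mathrm{Re}\,z=1$ and real $\xi$, we have $|e^{\xi z}-1|\le|z|\,|e^\xi-1|$ and $|z|=|2-z|$. Therefore $\|f(1+\mathrm i\tau)\|_2\le0.512\,V^{1/2}$. By (T4) at $s=2/5$,

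$$\|Y\|_5\le\tfrac85(3/8)^{3/5}(0.512)^{2/5}V^{1/5}\le0.68\,V^{1/5}.$$

The right side of (9) is thus at most $0.7\,V^{1/2}$. ∎

By (7), (8) and Lemma 1, it suffices to show that

$$\psi(b)-\frac{(b^4-1)^2}{256+\frac85b^3}-\frac{(b-1)^2}4-\frac{(b^{5/2}-1)^2}5\ge0 .$$

With $y=\sqrt b$, the left side equals $(y-1)^2(p_1+y^8p_2)/[40(160+y^6)]$, where

$$\begin{aligned}p_1&=3495+6990y+885y^2-5220y^3-12925y^4-5270y^5+2407y^6+10084y^7+1851y^8,\\ p_2&=3100-182y-205y^2-132y^3-59y^4+14y^5+7y^6.\end{aligned}$$

AM-GM gives

$$\begin{aligned}5220y^3&\le3480y+1740y^7,\qquad5270y^5\le1757y+3514y^7,\\12925y^4&\le(3495+4660y^7)+1500(y+y^7)+885(y^2+y^6).\end{aligned}$$

Hence $p_1\ge253y+y^6(1522-1330y+1851y^2)\ge0$.

By Descartes' rule, $p_2'$ has one positive root. It lies in $[2.5,2.6]$, where $p_2$ is convex. Since $p_2(2.5)>72$ and $p_2'(2.5)>-534$, the minimum of $p_2$ on $[0,\infty)$ exceeds $72-53.4>0$. This proves $\Phi_4\ge0$.

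### C. The Cases $m\ge5$

We work on the six edges of a tetrahedron with vertices $0,1,2,3$. Let $\beta_0,\beta_1,\beta_2,\beta_3$ be the boundaries of the coherently oriented faces $[132],[023],[012],[031]$, and put $P_j=\beta_j\beta_j^T$. Let $e,f$ be the unit vectors of the edges $[01],[02]$. Then $\beta_j^T\beta_j=3$ and $\beta_i^T\beta_j=-1$ for $i\ne j$. For $j=1,2,3$, the products $\beta_j^Te$ are $0,1,-1$, and the products $\beta_j^Tf$ are $1,-1,0$.

**Lemma 2.** *For $m\ge5$, there are $A_*=\sum_{j=1}^3w_jP_j$ and $\hat B=k_eee^T+k_fff^T$, with positive integer coefficients, such that the differential $\ell$ of $X\mapsto\|X^m-\hat B^m\|^2$ at $A_*$ satisfies*

$$\ell(P_1)<0,\qquad\ell(P_3)<0,\qquad0<w_2\,\ell(P_2)<\ell(\hat B). \tag{10}$$

*Proof.* For small rational $\tau>0$, take

$$A=\tfrac13P_1+\tau^5P_2+(\tau^5+\tau^9)P_3,\qquad B=ee^T+\tau^3ff^T .$$

Then $Ae=\tau^5\beta_2-(\tau^5+\tau^9)\beta_3$, so $\beta_1^TAe=\tau^9$ and $f^TAe=-\tau^5$. For $k\ge2$, it follows that

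$$A^ke=\tfrac13\tau^9\beta_1+O(\tau^{10}).$$

Consequently, $e^TA^ke$ is $O(\tau^5)$, $O(\tau^{10})$, $O(\tau^{14})$ for $k=1,2,3$, and it is $O(\tau^{18})$ for $k\ge4$.

Write $S(x,y)=\sum_{k=0}^{m-1}(x^TA^ky)(x^TA^{m-1-k}y)$ and $g(X)=\langle\mathcal D_m(A)[X],B^m\rangle$. For $m\ge5$, the estimates above give

$$S(e,e)=O(\tau^{18}),\qquad S(e,f)=-\tfrac23\tau^{14}+O(\tau^{15}),\qquad S(f,f)=O(1).$$

Therefore

$$g(B)=S(e,e)+(\tau^3+\tau^{3m})S(e,f)+\tau^{3m+3}S(f,f)=-\tfrac23\tau^{17}+O(\tau^{18}).$$

Similarly, $g(P_j)=S(\beta_j,e)+\tau^{3m}S(\beta_j,f)$. This equals $-\frac23\tau^9+O(\tau^{10})$ for $j=2$, and $\frac23\tau^9+O(\tau^{10})$ for $j=3$. For $j=1$ and small $\tau$, all terms are non-negative and those involving $f$ are positive.

Fix $\tau$ so that $g(B),g(P_2)<0$ and $g(P_1),g(P_3)>0$. For the pair $(A,\lambda B)$, we have $\ell=-2\lambda^mg+\ell_0$, with $\ell_0$ independent of $\lambda$. Thus $\ell(\lambda B)$ grows like $\lambda^{m+1}$, and (10) holds for large rational $\lambda$. A common rescaling makes the coefficients integers. ∎

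By (10), $2\Phi_m(A_*,\hat B)=\ell(A_*-\hat B)<0$. This completes the proof of Theorem 1.

## APPENDIX B: PROOFS OF THEOREM 2 AND COROLLARY 1

Write $L=L(t)$, $\gamma_m=c_m(t)^{1/m}$ and $A=\gamma_mL$. Since $c_m$ is optimal, the derivative of $\|c_mL^m-L_o^m\|^2$ in the direction $t^o-t$ is

$$2\gamma_m\langle\mathcal D_m(A)[L_o-L],\,A^m-L_o^m\rangle .$$

If $\gamma_m>0$, optimality also gives $\langle A^m,A^m-L_o^m\rangle=0$. Multiples of $A$ inside the square bracket then contribute nothing, so we may replace $L$ by $A$ there. Hence

$$\nabla\bar J(t)^T(t^o-t)=-2\sum_{m=1}^M(h^o_{m,u})^2\,\gamma_m\,\Phi_m(\gamma_mL,L_o).$$

By Theorem 1, no term is positive, which proves part 1. Under the hypotheses of part 3, we have $\gamma_1>0$ and $\Phi_1=\|\gamma_1L-L_o\|^2>0$, which proves part 3.

For part 2, let $(h,t)$ be a local minimizer. By convexity, $h$ is the optimal filter for $t$. That filter is continuous in $t$, so $t$ locally minimizes $\bar J$. The rational function $s\mapsto\bar J(t+s(t^o-t))$ is non-increasing on $[0,1]$ and locally minimal at $0$. It is therefore constant, and $\bar J(t)=\bar J(t^o)=0$. ∎

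For Corollary 1, note that $\|L(t)^m\|$ is bounded away from zero on $\mathcal C$. The sublevel sets of $J$ over $t\in\mathcal C$ are thus compact. For small step-sizes, the descent lemma shows that each half-step of (4) lowers $J$ by at least a fixed multiple of its squared length. Every limit point $(h,t)$ is therefore stationary. So $h$ is optimal for $t$ and, since $t^o\in\mathcal C$, we have $\nabla\bar J(t)^T(t^o-t)\ge0$.

By the decoupling in (2), $J_u$ is itself non-increasing. Since $h^o_{1,u}\mathrm{Tr}(L(\mathbf 1)L_o)\ne0$, the first half-step takes it strictly below $\sum_m(h^o_{m,u})^2\|L_o^m\|^2$. No point with $L(t)L_o=0$ lies below this value. By part 3 of Theorem 2, every limit point has $t$ proportional to $t^o$. ∎

## APPENDIX C: PROOF OF THEOREM 3

Let $\partial$ be the matrix whose columns are the $b_j$. A *2-cycle* is an element of its kernel.

### A. A Five-Parameter Model

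Apply Lemma 2 with $m=M$. By (10), there are nonzero rationals $\gamma_e,\gamma_f$ with $\gamma_e+\gamma_f=w_2$ such that $\ell$ is negative on each of

$$Z_1=w_1P_1,\quad Z_2=\gamma_eP_2-k_eee^T,\quad Z_3=w_3P_3,\quad Z_4=\gamma_fP_2-k_fff^T.$$

Let $Z_0=\sum_{j=0}^3r_jP_j$, where $r_0=1$, $r_1=-2$, $r_3$ is a negative integer, and $r_2$ is determined by $\sum_j1/r_j=0$. For large $|r_3|$, we have $\ell(Z_0)>0$. Define

$$\hat A(\theta)=\hat B+\sum_{i=0}^4\theta_iZ_i,\qquad F(\theta)=\|\hat A(\theta)^M-\hat B^M\|^2,\qquad\mathcal Q=[0,\infty)\times[0,1]^4 .$$

At the vertex $\theta^*=(0,1,1,1,1)$, we have $\hat A=A_*$, and $F$ has a positive derivative along each edge of $\mathcal Q$ leaving $\theta^*$. So $\theta^*$ is a strict local minimizer on $\mathcal Q$. It remains one under small perturbations of the $Z_i$.

### B. The Core

Fix an integer $N$ and a small rational $\sigma>0$. Start from the tetrahedron $K$, with all four faces unfilled. Attach four families of octahedra. Each octahedron has three new vertices and shares one face with $K$. One of its seven other faces is called its *switch*.

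| Family $i$ | Number of octahedra | Shared face | Edge of $K$ in the switch | $q_i$ |
|---|---|---|---|---|
| 1 | $N$ | $\beta_1$ | none | $w_1$ |
| 2 | $k_eN$ | $\beta_2$ | $e$ | $\gamma_e/k_e$ |
| 3 | $N$ | $\beta_3$ | none | $w_3$ |
| 4 | $k_fN$ | $\beta_2$ | $f$ | $\gamma_f/k_f$ |

In each octahedron, fill the switch and one further face that has no edge in $K$, making the same choices throughout each family. The three-cliques of this *core* are exactly the faces described. Each edge outside $K$ lies in two faces, so the oriented surfaces of $K$ and of the octahedra form a basis of the 2-cycles.

For an octahedron $O$ of family $i$, define a vector $s^O$ supported on its faces. Its entries are $q_i$ on the shared face, $-1$ on the switch, $-\sigma_i$ on the other filled face, and $\sigma$ on the remaining five. Choose $\sigma_i$ so that the reciprocals of the eight entries sum to zero. For small $\sigma$, we have $0<\sigma_i<1$. Let $s^K$ have entries $r_j$ on the faces of $K$, and set

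$$\mathcal S=\Big\{N\theta_0s^K+\sum_O\theta_Os^O:\ \theta_0,\theta_O\in\mathbb R\Big\}.$$

For any vector $s$ of triangle weights, let $\Theta_0(s)$ be its entry on $\beta_0$ divided by $N$. For $i=1,\dots,4$, let $\Theta_i(s)$ be the mean of $-s$ over the switches of family $i$. If $s\in\mathcal S$ and $t^o+s\ge0$, then $\theta_0\ge0$ and $0\le\theta_O\le1$, so $\Theta(s)\in\mathcal Q$.

For $s\in\mathcal S$, the block of $L(s)$ on the edges of $K$ is $N\sum_i\Theta_i(s)Z_i'$. Here $Z_i'$ is independent of $N$ and differs from $Z_i$ by $O(\sigma)$. We replace $Z_i$ by $Z_i'$ in $\hat A$ and $F$, and fix $\sigma$ small. Then there are $0<\rho<1$ and $\Delta>0$, independent of $N$, such that

$$F(\theta)\ge F(\theta^*)+4\Delta\qquad\text{for }\theta\in\mathcal Q\text{ with }\|\theta-\theta^*\|=\rho. \tag{11}$$

We next encode $\mathcal S$ by an edge signal. Orient each octahedron coherently with its shared face. Put $\epsilon_j=1/r_j$ on the faces of $K$. On an octahedron $O$ of family $i$ with shared face $\phi$, put $\epsilon_j=q_i\epsilon_\phi/s_j^O$. Then $s^K\circ\epsilon$ and the $s^O\circ\epsilon$ are nonzero multiples of the basic 2-cycles. Hence

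$$s\in\mathcal S\iff s\circ\epsilon\ \text{ is a 2-cycle}. \tag{12}$$

Moreover, $\epsilon$ sums to zero over each basic 2-cycle, so $\epsilon=\partial^T\omega$ for a rational edge signal $\omega$. Rescaling $\epsilon$, we take $\omega$ integral.

Split the vertices into sets $\mathcal X$ and $\mathcal Y$, each containing two vertices of $K$. Every shared face has vertices $a\in\mathcal X$, $c\in\mathcal Y$, and a third vertex $b$. In the attached octahedron, put the antipode of $a$ in $\mathcal X$, that of $c$ in $\mathcal Y$, and that of $b$ on the side opposite to $b$. Both sets then induce trees. Let $\chi:\mathcal X\to\{0,1\}$ be a proper coloring of the first tree.

Adding the gradient of an integer vertex function to $\omega$ preserves $\epsilon$. We can prescribe $\omega$ on both trees in this way, and then add a multiple of the gradient of the indicator of $\mathcal X$. So we may assume that, on edges with $x,x'\in\mathcal X$ and $y,y'\in\mathcal Y$,

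$$\omega[yy']=0,\qquad\omega[xx']=\chi(x)-\chi(x'),\qquad\omega[yx]\ge0.$$

We do all this with one octahedron per family and then copy the values. The entries of $\omega$ are thus bounded independently of $N$.

### C. The Book

Add an edge $oo'$, called the *spine*, and $d$ vertices $z$ adjacent to both $o$ and $o'$. The triangles $oo'z$ are the *pages*. Join $o$ to every vertex of $\mathcal X$. Using each $z$ at most once, make two kinds of connections:

- For each core edge $yx$ between $\mathcal Y$ and $\mathcal X$, join $\omega[yx]$ vertices $z$ to both $x$ and $y$.
- Join further vertices $z$ to $x$ alone, until each $x\in\mathcal X$ is adjacent to exactly $n_0+\chi(x)$ vertices $z$. Here $n_0=O(N)$ is a common integer.

The new three-cliques have the forms $oo'z$, $zox$, $xzy$ and $oxx'$, and we fill all of them. The link of each $z$ is a path, and $\mathcal X$ induces a tree, so no new 2-cycle appears. Every edge other than the spine lies in $O(N)$ triangles. Increasing $d$ only adds pages.

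Let $L'$ be $L_o$ with the spine row and column deleted. Let $g=\sum_z([o'z]+[zo])$ be the off-diagonal part of the spine column. The absolute row sums of $L'$ are $O(N)$, uniformly in $d$. For fixed $N$ and $d\to\infty$, the top eigenvalue of $L_o$ is therefore $\Lambda=d+O(1)$. Its unit eigenvector $u$ is $1+o(1)$ times $(1,(\Lambda I-L')^{-1}g)$, and entrywise

$$(\Lambda I-L')^{-1}g=\Lambda^{-1}g+\Lambda^{-2}L'g+\Lambda^{-3}L'^2g+O(d^{-4}).$$

Off the pages, $L'g$ equals $1$ on each $[xz]$, equals $n_0+\chi(x)$ on each $[ox]$, and vanishes elsewhere. It follows that $L'^2g=\omega$ on the core edges. Consequently,

$$d^3\,b_j^Tu\to\epsilon_j\neq0\quad\text{for every core triangle }j. \tag{13}$$

Also, $|b_j^Tu|$ is asymptotic to $1$ for the pages, to $d^{-1}$ for $zox$, and to $d^{-2}$ for $xzy$ and $oxx'$.

### D. Comparison with the Model

Put $L_\perp=L_o-\Lambda uu^T$. By interlacing, $\|L_\perp\|_\infty=O(N)$. Let $\iota$ be the inclusion of the six edge coordinates of $K$.

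Take $s\in\mathcal S$ with $t^o+s\ge0$ and with $\theta=\Theta(s)$ in a fixed bounded set. Each of the matrices

$$L_o\iota-N\iota\hat B\qquad\text{and}\qquad L(s)-N\iota(\hat A(\theta)-\hat B)\iota^T$$

has $O(N)$ nonzero entries, all bounded, and so has Frobenius norm $O(\sqrt N)$. Moreover, $\Lambda\iota^Tu\to0$ as $d\to\infty$, so $L_o$ may be replaced by $L_\perp$ in the first bound. Insert these bounds in the identity $X^m-Y^m=\sum_kX^k(X-Y)Y^{m-1-k}$. For $m\le M$ and $d$ large in terms of $N$, we obtain

$$\|(L_\perp+L(s))^m-L_\perp^m\|=N^m\|\hat A(\theta)^m-\hat B^m\|+O(N^{m-1/2}), \tag{14}$$

with a constant independent of $N$ and $d$.

**Lemma 3.** *Fix $C$ and $N$. Suppose that $t_d\ge0$ and $\|L(t_d)^M-L_o^M\|\le CN^M$ along a sequence $d\to\infty$. Then, along a subsequence, $\Theta(t_d-t^o)\to\theta\in\mathcal Q$ and*

$$\liminf\|L(t_d)^M-L_o^M\|^2\ge N^{2M}\big(F(\theta)-O(N^{-1/2})\big),$$

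*where the implied constant does not depend on $N$ or on the sequence.*

*Proof.* Put $A=L(t_d)$ and $s_d=t_d-t^o$. By (T3), $\|L(s_d)\|_\infty\le C^{1/M}N$, which also bounds the entries of $s_d$. Since $A$ is PSD and

$$(A^M-L_o^M)u=\Big(\sum_{k=0}^{M-1}\Lambda^{M-1-k}A^k\Big)L(s_d)u,$$

we have $\|L(s_d)u\|=O(d^{1-M})$.

Now $L(s_d)u=\partial\xi$, with $\xi=s_d\circ\partial^Tu$. Each edge $o'z$ lies in only one triangle, so the page entries of $\xi$ have Euclidean norm $O(d^{1-M})$. The other triangles form a set independent of $d$, and none contains the spine. Their part of $\xi$ thus has boundary $O(d^{1-M})$, and lies within $O(d^{1-M})$ of a 2-cycle.

Dividing by the numbers $b_j^Tu$ makes this error at most $O(d^{4-M})$, which tends to zero because $M\ge5$. By (12) and (13), along a subsequence, $\|s_d-s\|\to0$ for some $s\in\mathcal S$ with $t^o+s\ge0$. The pages contribute $O(d^{3/2-M})$ to $L(s_d)$, so $\|L(s_d)-L(s)\|\to0$ as well.

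Let $\Pi=I-uu^T$ and $\tilde A=L_o+\Pi L(s_d)\Pi$. Then $\|A-\tilde A\|=O(d^{1-M})$. For $k\le M$, the operator norm of $\tilde A^k\Pi$ is bounded in $d$. So is that of $\Pi A^k$, because $\|A^k-\tilde A^k\|=O(d^{k-M})$. Hence

$$\Pi(A^M-\tilde A^M)\Pi=\sum_{k=0}^{M-1}\Pi A^k(A-\tilde A)\tilde A^{M-1-k}\Pi\to0 .$$

It follows that $\Pi(A^M-L_o^M)\Pi=(L_\perp+L(s))^M-L_\perp^M+o(1)$ in Frobenius norm. Compression by $\Pi$ does not increase this norm, so (14) gives the claim. ∎

### E. The Spurious Minimum

For nonzero $t\ge0$, put $t^\sharp=c_M(t)^{1/M}t$. This map is continuous and scale invariant, and (3) gives

$$\bar J(t)\ge(h^o_{M,u})^2\,\|L(t^\sharp)^M-L_o^M\|^2. \tag{15}$$

Define

$$\mathcal U=\{t\ge0,\ t\ne0:\ \|\Theta(t^\sharp-t^o)-\theta^*\|\le\rho\}.$$

We first exhibit a point of low cost in $\mathcal U$. Take $s\in\mathcal S$ with $\theta_0=0$ and all $\theta_O=1-\zeta$. Choose $\zeta>0$, independently of $N$, so that $\|\Theta(s)-\theta^*\|<\rho$ and $F(\Theta(s))<F(\theta^*)+\Delta$. Then $t^o+s$ is positive on every core triangle except $\beta_0$, where $s$ vanishes.

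Set $s_j'=s_j\epsilon_j/(d^3b_j^Tu)$ on the core, and $s'_j=0$ elsewhere. By (13), $s'\to s$, so $t'=t^o+s'\ge0$ for large $d$. By (12), $L(s')u=0$ exactly. Hence

$$L(t')^m-L_o^m=(L_\perp+L(s'))^m-L_\perp^m .$$

This difference is bounded in $d$, while $\|L_o^M\|\to\infty$. Thus $c_M(t')\to1$, and $t'\in\mathcal U$ for large $d$. By (14), the lags $m<M$ contribute $O(N^{2M-2})$ to $J_u(h^o,t')$. For $N$ large, and then $d$ large,

$$\bar J(t')\le J_u(h^o,t')\le(h^o_{M,u})^2N^{2M}\big(F(\theta^*)+2\Delta\big). \tag{16}$$

By scale invariance and compactness, $\bar J$ attains its minimum over $\mathcal U$ at some $t_*$, which also obeys the bound (16). Set $C^2=F(\theta^*)+2\Delta$, and fix $N$ so large that (16) applies and the error term of Lemma 3 is below $\Delta$.

Suppose that $\|\Theta(t_*^\sharp-t^o)-\theta^*\|=\rho$ for infinitely many $d$. By (15), Lemma 3 applies to $t_*^\sharp$. Together with (11), it gives, along a subsequence,

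$$\liminf\bar J(t_*)\ge(h^o_{M,u})^2N^{2M}\big(F(\theta^*)+3\Delta\big),$$

which contradicts (16).

For large $d$, the constraint defining $\mathcal U$ is therefore inactive at $t_*$, and $t_*$ is a local minimizer of $\bar J$ over $t\ge0$. Moreover, $\bar J(t_*)>0$, since otherwise $t_*^\sharp=t^o$, and $\Theta(0)=0$ is at distance $2>\rho$ from $\theta^*$. Scale $t_*$ into $[0,1]^T$ and pair it with its optimal filter. By (2) and (3), the resulting point is a spurious minimum of (1). ∎
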